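# Least squares under qualitative smoothness assumptions without a bound on the derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mammen (1991) proved the rate $n^{-m/(2m+1)}$, under sub-Gaussian errors, for least squares over functions whose $(m-1)$st derivative has at most $k$ monotone pieces and oscillation at most $D$. We remove $D$ from both the estimator and the risk bound, for every $m$, every $k$ and every design, with no logarithmic loss in the rate. For $k=1$, bounded variances suffice. For fixed $k\ge2$, a weak moment of order $4m+2$ is necessary and sufficient. The original bound, for varying $k$ and $D$, is shown to hold under a weak moment of order $4m/(2m-1)$, and this order cannot be lowered.

## 1. Introduction

Suppose that we observe

$$Y_i=\mu(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with independent centered errors and design points $0\le x_1\le\dots\le x_n\le1$. Nothing else is assumed about the design. Ties are allowed, and random designs are covered by conditioning. We identify a function $g$ with the vector of its values $g_i=g(x_i)$, write $|g|$ for the Euclidean norm, and put $\|g\|_n^2=|g|^2/n$.

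Let $\mathscr H_{m,k}$ be the class of $(m-1)$-fold indefinite integrals $f$ of bounded functions $f^{(m-1)}$ that are monotone on each of at most $k$ intervals partitioning $[0,1]$. Write $V(f)$ for the total variation of $f^{(m-1)}$. The subclass $\mathscr H_{m,k,D}$ is defined by $\sup f^{(m-1)}-\inf f^{(m-1)}\le D$, so that $V(f)\le2kD$ on it. Up to a factor 2 in $D$, this is the class of Mammen (1991). By a least squares estimator over a class we mean any measurable minimizer of $|Y-h|$ over its closure in $\mathbb R^n$.

Mammen's main result, his Theorem 2, concerns the least squares estimator over $\mathscr H_{m,k,D}$, where $k$ and $D$ may depend on $n$. If $\mu$ belongs to this class and the errors are uniformly sub-Gaussian, then

$$\|\hat\mu-\mu\|_n=O_P\big((kD)^{1/(2m+1)}n^{-m/(2m+1)}\big).\tag{1.2}$$

This requires a quantitative bound $D$ to be known, and it deteriorates if $D$ is chosen too large. It says nothing about the purely qualitative estimator with $D=\infty$, which is the one used in Mammen's simulations. He also expressed doubt that sub-Gaussian tails are needed, and he left the choice of $k$ open.

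We show that, for fixed $k$, the estimator over the whole of $\mathscr H_{m,k}$ satisfies (1.2) with $kD$ replaced by the unknown $V(\mu)$, apart from a remainder that does not depend on $\mu$. We determine how many moments are needed for this, and how many for (1.2) itself. For sub-Gaussian errors we also select $k$ from the data.

Bounds without $D$ are known in several cases with $m\le2$. For isotonic regression with bounded variances, our result is essentially that of Zhang (2002); see also Chatterjee, Guntuboyina and Sen (2015). Unimodal regression with Gaussian errors is treated by Bellec (2018) and Chatterjee and Lafferty (2019). For convex regression with light tails and equispaced or nearly equispaced designs, the rate $n^{-2/5}$ is due to Guntuboyina and Sen (2015), with a logarithmic factor, and to Chatterjee (2016), without it. Bellec (2018) proved oracle inequalities with leading constant one, and adaptation to piecewise linear functions for any design. Feng, Chen, Han, Carroll and Samworth (2022) obtained such results for S-shaped functions and sub-Gaussian errors. Their $n^{-2/5}$ bound depends on the regularity of the design.

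For general $m$, total variation methods attain the optimal rate but need a tuning parameter [Mammen and van de Geer (1997); Guntuboyina, Lieu, Chatterjee and Sen (2020)].

Heavy tails have been studied mainly for random designs. Han and Wellner (2018) and Kuchibhotla and Patra (2022) bound the error of convex regression up to logarithmic factors. The former assume an $L_{2,1}$ moment and errors independent of the design, and the latter assume three conditional moments. General results for uniformly bounded classes are given in Han and Wellner (2019) and Kuchibhotla and Patra (2022). Baraud and Maillard (2025) treat piecewise monotone and piecewise convex/concave functions with fixed designs and heavy tails, using a different estimator and the $\ell_1$ loss. Baraud (2026) shows that one observation of very large variance can ruin unimodal least squares. Our lower bounds also rest on a single large error.

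Section 2 gives the deterministic fact on which our upper bounds are based. The statistical results are stated in Section 3, and the remaining sections contain the proofs.

## 2. Form of the functions. Location of large values

A *block* is a nonempty set of consecutive indices. The first theorem says that if a function in $\mathscr H_{m,1}$ is large at only a few design points, then these points lie in a small set known in advance. For convex functions and a regular design, they lie near the ends of the block. For an irregular design they may lie elsewhere, but the size of the set obeys the same bound.

**THEOREM 1.** *For every block $B$ and integer $j\ge1$ there is a set $A(B,j)\subset B$, determined by $m$ and the design, with $\#A(B,j)\le4mj$ and the following property. If $w\in\mathscr H_{m,1}$, $y>0$ and*

$$\#\{i\in B:|w_i|\ge y/(2m)\}\le j,$$

*then $\{i\in B:|w_i|\ge y\}\subset A(B,j)$.*

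These sets play the role of the local envelopes of Han and Wellner (2018) and Kuchibhotla and Patra (2022). They will allow us to avoid entropy bounds altogether.

We use a standard property of divided differences [de Boor (1978)]. If $w^{(m-1)}$ is nondecreasing and $z_0<\dots<z_m$, then

$$\sum_{l=0}^m c_lw(z_l)\ge0,\qquad c_l=\prod_{l'\ne l}(z_l-z_{l'})^{-1}.\tag{2.1}$$

The $c_l$ alternate in sign and sum to zero. The inequality is reversed if $w^{(m-1)}$ is nonincreasing.

Put $\delta=1/(4m+1)$ and $C_0=6m+2$. Let $\mathrm{TV}_B(r)$ be the sum of $|r_{i+1}-r_i|$ over consecutive indices in $B$. We call a vector $g$ *$t$-regular on $B$* if, on $B$,

$$g=w+r,\qquad w\in\mathscr H_{m,1},\qquad \max_{i\in B}|r_i|+\mathrm{TV}_B(r)\le\delta t .$$

This property passes to subblocks, and it always holds on a singleton. Define

$$\phi_t(y)=\operatorname{sign}(y)\min\{(|y|-t)_+,t\},\qquad R(A)=\max_l\Big|\sum_{i\in A,\ i\le l}\varepsilon_i\Big|.$$

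**COROLLARY.** *If $g$ is $t$-regular on $B$ and $\#\{i\in B:|g_i|\ge\delta t\}\le j$, then*

$$\Big|\sum_{i\in B}\varepsilon_i\phi_t(g_i)\Big|\le C_0\,t\,R(A(B,j)).$$

**PROOF.** Take $y=(1-\delta)t=4m\delta t$. Then $|w_i|\ge y/(2m)$ implies $|g_i|\ge\delta t$, and $|g_i|>t$ implies $|w_i|\ge y$. By Theorem 1, $\phi_t(g)$ vanishes on $B\setminus A(B,j)$.

For each constant $a$, the function $w-a$ changes sign at most $m$ times. Otherwise there would be $m+2$ points with alternating signs, and hence two divided differences of order $m$ with opposite signs. Let $\bar w$ be $w$ clipped to $[-3t,3t]$. Integrating the number of crossings over $a\in[-3t,3t]$ gives $\mathrm{TV}_B(\bar w)\le6mt$.

Now $\phi_t(g)=\phi_t(\bar w+r)$ on $B$ and $\phi_t$ is 1-Lipschitz, so $\mathrm{TV}_B(\phi_t(g))\le(6m+1)t$. Since $|\phi_t|\le t$, summation by parts along $A(B,j)$ proves the claim. □

## 3. Risk bounds

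We consider three conditions on the errors, each required for all $i$ with some $\sigma>0$:

$$E\varepsilon_i^2\le\sigma^2,\tag{3.1}$$

$$E\exp(\varepsilon_i^2/\sigma^2)\le2,\tag{3.2}$$

$$P(|\varepsilon_i|>y)\le(\sigma/y)^p\quad\text{for all }y>0,\text{ where }p>2.\tag{3.3}$$

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $m$ and, under (3.3), on $p$.

For a block $B=\{a,\dots,b\}$, put $L_B=x_b-x_a$. Let $v_B(f)$ be $L_B^{m-1}$ times the variation of $f^{(m-1)}$ on $[x_a,x_b]$. Define

$$\Gamma(f)=\min_\pi\sum_{B\in\pi}\Big\{\Big(\frac{\#B\;v_B(f)^2}{\sigma^2}\Big)^{1/(2m+1)}+\log(1+\#B)\Big\},\tag{3.4}$$

where $\pi$ runs over the partitions of $\{1,\dots,n\}$ into blocks. Finally, let $\ell(k)=k\log(1+n/k)$, which increases with $k$. Our main result is the following.

**THEOREM 2.** *Let $1\le k\le n$, and let $\hat\mu$ be a least squares estimator over $\mathscr H=\mathscr H_{m,k}$, or over any subset $\mathscr H$ of it. For every design, every $\mu$ and every $f\in\mathscr H$,*

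$$\big(E\|\hat\mu-\mu\|_n^2\big)^{1/2}\le\|f-\mu\|_n+C\sigma\Big(\frac{\Gamma(f)+\Delta}{n}\Big)^{1/2},$$

*where*

(a) *$\Delta=0$ if $k=1$ and (3.1) holds;*

(b) *$\Delta=\ell(k)$ if (3.2) holds;*

(c) *$\Delta=k(n/k)^{2/p}$ if (3.3) holds.*

For $\mu\in\mathscr H$, taking a single block in (3.4) gives

$$E\|\hat\mu-\mu\|_n^2\le C\,V(\mu)^{2/(2m+1)}\Big(\frac{\sigma^2}{n}\Big)^{2m/(2m+1)}+C\sigma^2\,\frac{\log(1+n)+\Delta}{n}.\tag{3.5}$$

For fixed $k$ and bounded $V(\mu)$, this is $O(n^{-2m/(2m+1)})$ in cases (a) and (b), and in case (c) if $p\ge4m+2$.

**REMARK A.** In particular, ordinary convex regression has risk $O(n^{-4/5})$ at every Lipschitz convex function, for all designs and all independent centered errors with bounded variances. Bellec (2018) showed that the minimax risk can be of order $n^{-2/3}$ for some designs. There is no conflict, since his lower bound restricts the range of $\mu$ and not its slope.

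**REMARK B.** If $f^{(m-1)}$ is constant on each of $q$ intervals partitioning $[0,1]$, then $\Gamma(f)\le\ell(q)$ by concavity. Thus the risk at a spline in $\mathscr H$ with $q$ pieces is at most $C\sigma^2(\ell(q)+\Delta)/n$. No separation of the knots is needed.

**REMARK C.** Theorem 2 also gives bounds that involve only the range of $f$. Let $m=2$, $x_i=i/n$ and $\sup f-\inf f\le W$. Within each convex or concave piece, use blocks of sizes $1,1,2,4,\dots$, proceeding from both ends to the middle. The length of each block is at most its distance from the ends of the piece, so $v_B(f)\le2W$. Hence

$$\Gamma(f)\le Ck^{4/5}(nW^2/\sigma^2)^{1/5}+Ck\log^2(1+n).$$

**REMARK D.** No estimator can improve the exponent of $n$ in the first term of (3.5). Indeed, adding a multiple of $x^m$ maps the functions with $|f^{(m)}|\le1$ into $\mathscr H_{m,1}$, so the classical lower bound applies [Stone (1982)]. The orders of $\Delta$ in (b) and (c) are attained at $\mu=0$ when $k\ge m+1$; see Section 7.

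Next we choose $k$ from the data, using a penalty of the type studied by Birgé and Massart (2001). Let $\hat\mu_k$ be a least squares estimator over $\mathscr H_{m,k}$.

**THEOREM 3.** *Assume (3.2). Let $\hat k$ minimize $|Y-\hat\mu_k|^2+\kappa\sigma^2\ell(k)$ over $1\le k\le n$. There is a constant $\kappa_0(m)$ such that, for $\kappa\ge\kappa_0(m)$, every design, every $\mu$, every $k\le n$ and every $f\in\mathscr H_{m,k}$,*

$$E\|\hat\mu_{\hat k}-\mu\|_n^2\le3\|f-\mu\|_n^2+C\sigma^2\,\frac{\Gamma(f)+\kappa\ell(k)}{n}.$$

A finite $D$ protects the estimator against large errors, so fewer moments are needed when it is imposed.

**THEOREM 4.** *Assume (3.3) with $p=4m/(2m-1)$. Let $k\ge1$, $0<D<\infty$ and $\mu\in\mathscr H_{m,k,D}$. For every design, a least squares estimator over $\mathscr H_{m,k,D}$ satisfies*

$$E\|\hat\mu-\mu\|_n^2\le C(kD)^{2/(2m+1)}\Big(\frac{\sigma^2}{n}\Big)^{2m/(2m+1)}+C\sigma^2\frac{\log(1+n)}{n}.$$

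This yields (1.2) for all sequences $k(n)$, $D(n)$ whose product is bounded away from zero. That restriction is also a hypothesis of the entropy theorem used in Mammen's proof. Some such restriction is unavoidable: the residuals sum to zero, so $\|\hat\mu-\mu\|_n\ge|n^{-1}\sum\varepsilon_i|$. The same inequality shows that the risk over $\mathscr H_{m,1}$ is infinite without second moments.

The last theorem shows that the other two moment conditions are sharp as well.

**THEOREM 5.** *Let $\mu=0$, let $k$ be fixed, and let the errors be i.i.d. with a fixed centered law.*

(a) *Suppose that $k\ge2$ and $\sup_{y>0}y^{4m+2}P(|\varepsilon_1|>y)=\infty$. For the design $x_i=2^{i-n}$, the sequence $n^{m/(2m+1)}\|\hat\mu_k\|_n$ is not bounded in probability. If $k\ge1+m/2$, the same is true for every sequence of designs without ties.*

(b) *Suppose that $k\ge1+m/2$ and $2<p<4m/(2m-1)$. Let the errors be symmetric, with $P(|\varepsilon_1|>y)=y^{-p}$ for $y\ge1$. Then (1.2) fails for $x_i=i/n$ and $D=n^{m-1+1/p}$.*

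Thus, for fixed $k\ge2$ and i.i.d. errors, $\hat\mu_k$ has the rate $n^{-m/(2m+1)}$ for all $\mu\in\mathscr H_{m,k}$ and all designs if and only if $P(|\varepsilon_1|>y)=O(y^{-4m-2})$. Part (b) concerns (1.2) as originally stated, with $D$ allowed to grow. We do not claim that Theorem 4 is sharp for a fixed $D$.

## 4. Proof of Theorem 1

Let $A^+$ be the set of $i\in B$ for which there is a function $w^i\in\mathscr H_{m,1}$ with nondecreasing $(m-1)$st derivative such that

$$w^i(x_i)=1,\qquad\#\{i'\in B:|w^i(x_{i'})|\ge1/(2m)\}\le j.$$

Define $A^-$ in the same way with nonincreasing derivatives, and put $A(B,j)=A^+\cup A^-$. If $w$ is as in the theorem and $|w_i|\ge y$, then the function $w/w_i$ shows that $i\in A(B,j)$.

To count $A^+$, fix one $w^i$ for each $i\in A^+$. Join distinct $i,i'\in A^+$ by an edge if $|w^i(x_{i'})|\ge1/(2m)$ or $|w^{i'}(x_i)|\ge1/(2m)$. This graph has at most $(j-1)\#A^+$ edges, so its average degree is at most $2j-2$. By Turán's theorem it has an independent set of size at least $\#A^+/(2j-1)$.

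Suppose that there is an independent set of size $m+1$. Indices with equal design points are joined, so its design points are distinct, say $z_0<\dots<z_m$. Let $s=\sum|c_l|$, with $c_l$ as in (2.1). At most $m$ of the coefficients are negative, and these sum to $-s/2$. Hence $c_l\le-s/(2m)$ for some $l$.

The function attached to $z_l$ equals 1 there and is smaller than $1/(2m)$ in absolute value at the other $m$ points. Its divided difference is therefore negative, contrary to (2.1).

It follows that $\#A^+\le m(2j-1)$. The same argument with a positive coefficient applies to $A^-$. □

## 5. Proof of Theorems 2 and 3

By scaling, we take $\sigma=1$ here and in Section 6. Throughout, $t$ runs over $\{2^r:r\in\mathbb Z\}$, while $j$ and $N$ run over $\{1,2,4,\dots\}$. For $G\subset\mathbb R^n$ put

$$Z(G)=\sup_{g\in G}\big(2\langle\varepsilon,g\rangle-|g|^2\big).$$

This does not change when $G$ is replaced by its closure. The first lemma follows an argument of Bellec (2018).

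**LEMMA 1.** *Let $\hat\mu$ be a least squares estimator over $\mathscr H$, and let $f\in\mathscr H$. If $G$ contains $a(h-f)$ for all $h\in\mathscr H$ and $0\le a\le1$, then*

$$|\hat\mu-\mu|\le|f-\mu|+2Z(G)^{1/2}.$$

**PROOF.** Put $g=\hat\mu-f$ and take $u>Z(G)^{1/2}$. If $|g|\le u$, use the triangle inequality. Otherwise $ug/|g|$ lies in the closure of $G$, which gives $\langle\varepsilon,g\rangle\le u|g|$. By the definition of $\hat\mu$,

$$|\hat\mu-\mu|^2-|f-\mu|^2\le2\langle\varepsilon,g\rangle\le2u\big(|\hat\mu-\mu|+|f-\mu|\big).$$

In both cases $|\hat\mu-\mu|\le|f-\mu|+2u$. □

We bound $Z(G)$ by slicing $g$ at dyadic heights. Put $\theta=\delta^2/6$ and

$$X_B(t)=\max_{j<2\#B}\big(2C_0tR(A(B,j))-\theta t^2j\big)_+ .$$

**LEMMA 2.** *Let $0<t_0\le\infty$. For each $t\le t_0$, let $\mathscr P_t$ be a partition of $\{1,\dots,n\}$ into blocks on which $g$ is $t$-regular. Then*

$$2\langle\varepsilon,g\rangle-|g|^2\le\sum_{t\le t_0}\sum_{B\in\mathscr P_t}X_B(t)+2\sum_i\varepsilon_i^2\,\mathbf 1(|\varepsilon_i|>t_0/4).$$

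*The last sum may be omitted if $\max_i|g_i|\le t_0$.*

**PROOF.** Apply the Corollary with the smallest admissible power of two. For $B\in\mathscr P_t$ this gives

$$2\sum_{i\in B}\varepsilon_i\phi_t(g_i)\le X_B(t)+2\theta t^2\,\#\{i\in B:|g_i|\ge\delta t\}.$$

(If the count is zero, so is the left side.) Summed over $B$ and $t$, the last terms contribute at most $\frac83\theta\delta^{-2}|g|^2\le|g|^2/2$.

We have $\sum_t\phi_t(y)=y$ and $\sum_{t>t_0}|\phi_t(y)|\le|y|\mathbf 1(|y|>t_0)$. It remains to note that, when $|g_i|>t_0$,

$$2|\varepsilon_ig_i|-g_i^2/2\le2\varepsilon_i^2\,\mathbf 1(|\varepsilon_i|>t_0/4).\qquad□$$

We now construct the partitions. Fix $f$ with $V(f)<\infty$, a block $J=\{a,\dots,b\}$ and a number $v\ge v_J(f)$. Let $\tau_i$ be the variation of $f^{(m-1)}$ on $[x_a,x_i]$. With the convention $0/0=0$, put

$$\rho_i=\frac13\Big(\frac{i-a+1}{\#J}+\frac{x_i-x_a}{L_J}+\frac{\tau_i}{\tau_b}\Big)\in(0,1].$$

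Let $\mathscr B_N(J)$ consist of the nonempty sets $\{i\in J:(l-1)/N<\rho_i\le l/N\}$, which we call the blocks of level $N$. These partitions are nested, there are at most $N$ blocks of level $N$, and each block has at most two children. A block $B$ of level $N$ satisfies

$$\#B<1+3\#J/N,\qquad L_B\le3/N,\qquad v_B(f)\le(3/N)^mv.\tag{5.1}$$

Let $N(t)$ be the smallest $N$ with $2(3/N)^mv\le\delta t$, and put $\mathscr Q_t(J)=\mathscr B_{N(t)}(J)$. These partitions are not random.

Let $r$ be the remainder after subtracting from $f$ its Taylor polynomial of degree $m-1$ at the first design point of a block $B$. Then

$$\max_{i\in B}|r_i|+\mathrm{TV}_B(r)\le2v_B(f).\tag{5.2}$$

This is clear for $m=1$. For $m\ge2$, let $\omega$ be the oscillation of $f^{(m-1)}$ between the first and last design points of $B$. There $|r'|\le\omega L_B^{m-2}$, so the left side is even bounded by $2\omega L_B^{m-1}$.

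The class $\mathscr H_{m,1}$ is invariant under scalar multiplication and under addition of polynomials of degree $m-1$. Hence (5.2) has the following consequence.

> **(R)** Let $B'$ be a subblock of a member of $\mathscr Q_t(J)$, and let $h$ agree on $B'$ with a function in $\mathscr H_{m,1}$. Then $a(h-f)$ is $t$-regular on $B'$ for $0\le a\le1$.

**LEMMA 3.** *If $E\varepsilon_i^2\le c_0$ for all $i$, then, with $C$ depending on $m$ and $c_0$,*

$$E\sum_t\sum_{B\in\mathscr Q_t(J)}X_B(t)\le C\big\{(\#J\,v^2)^{1/(2m+1)}+\log(1+\#J)\big\}.$$

**PROOF.** Fix $B$ and write $R_j=R(A(B,j))$. Doob's inequality and Theorem 1 give $ER_j^2\le16mc_0j$. The $j$th term in $X_B(t)$ is at most $2C_0tR_j$, and it vanishes unless $t<2C_0R_j/(\theta j)$. Summing a geometric series, we obtain for $0<u\le\infty$

$$E\sum_{t\le u}X_B(t)\le C\sum_{j<2\#B}E\min\Big(\frac{R_j^2}{j},uR_j\Big)\le C\sum_{j<2\#B}\min(1,u\sqrt j).\tag{5.3}$$

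Taking $B=J$ and $u=\infty$ shows that the heights with $N(t)=1$ contribute at most $C\log(1+\#J)$.

If $N(t)=N>1$, then $t\le u_N=2(6/N)^mv/\delta$. For $u=u_N$, the right side of (5.3) is at most $C\log(1+u_N\sqrt{\#B})$. Put $s=(\#J\,v^2)^{1/(2m+1)}$. By concavity, the sum over the blocks of level $N$ is at most

$$CN\log\big(1+u_N\sqrt{\#J/N}\big)\le CN\log\big(1+C(s/N)^{m+1/2}\big).$$

Since $m+1/2>1$, the sum of these bounds over all powers of two is at most $Cs$. □

A set $S\subset\{1,\dots,n-1\}$ divides $\{1,\dots,n\}$ into $\#S+1$ blocks, by cutting after each element of $S$. Let $G_S$ consist of the vectors $a(h-f)$, where $0\le a\le1$ and $h$ agrees on each of these blocks with some function in $\mathscr H_{m,1}$. Put

$$Z_k=\max_{\#S<k}Z(G_S).$$

By Lemma 1 and Minkowski's inequality, Theorem 2 follows once we show that

$$EZ_k\le C(\Gamma(f)+\Delta).\tag{5.4}$$

Let $\pi$ attain the minimum in (3.4). For the rest of this section we take $v=v_J(f)$ for each block $J$.

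**PROOF OF (5.4) IN CASE (a).** Here $S$ is empty. By (R), Lemma 2 applies with $t_0=\infty$ and $\mathscr P_t=\bigcup_{J\in\pi}\mathscr Q_t(J)$. Lemma 3 then gives $EZ_1\le C\Gamma(f)$. □

The same argument applies to any fixed $S$, after $\pi$ has been cut at $S$. By Hölder's inequality, with weights $1$, $2m-2$ and $2$ divided by $2m+1$, splitting blocks does not increase $\sum_B(\#B\,v_B(f)^2)^{1/(2m+1)}$. At most $2\#S$ new blocks arise, and by concavity their logarithmic terms sum to at most $2\ell(\#S+1)$. Thus, for errors with bounded variances,

$$EZ(G_S)\le C\{\Gamma(f)+\ell(\#S+1)\}.\tag{5.5}$$

Case (b) follows from the next lemma. The combination of concentration with a union bound is the one used for unimodal regression by Bellec (2018) and Chatterjee and Lafferty (2019).

**LEMMA 4.** *Under (3.2), there is a constant $C_1=C_1(m)$ such that*

$$E\max_{1\le k\le n}\big(Z_k-C_1\ell(k)\big)_+\le C\,\Gamma(f).$$

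**PROOF.** We first reduce to Gaussian errors. Let $\xi$ be standard normal and put $b=2\sqrt{2\pi}\,e^4$. For $y\ge0$,

$$E(\pm\varepsilon_i-y)_+\le2e^{-y^2}\le b\,P(\xi>1+y/b)\le E(b\xi-y)_+.$$

Both variables are centered, so $\varepsilon_i$ is dominated by $b\xi$ in the convex order. The maximum in the lemma is a convex function of $\varepsilon$. Replacing one coordinate at a time, we may therefore assume that the errors are i.i.d. $N(0,b^2)$.

In the supremum defining $Z(G_S)$, replace each $g$ by its best multiple $ag$ with $0\le a\le1$. The resulting vectors satisfy $\langle\varepsilon,g\rangle\ge|g|^2$, and hence $|g|^2\le Z(G_S)$. Changing $\varepsilon$ to $\varepsilon'$ therefore lowers $Z(G_S)$ by at most $2|\varepsilon-\varepsilon'|Z(G_S)^{1/2}$. It follows that $Z(G_S)^{1/2}$ is 2-Lipschitz in $\varepsilon$. Gaussian concentration gives

$$P\big(Z(G_S)>2EZ(G_S)+16b^2y\big)\le e^{-y},\qquad y>0.$$

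There are at most $(en/k)^k\le e^{3\ell(k)}$ sets $S$ with $\#S=k-1$. Apply the last inequality to each of them, with $y+5\ell(k)$ in place of $y$. Since $\sum_{k\le n}e^{-2\ell(k)}\le\sum_k4^{-k}<1$, it follows from (5.5) that, with probability at least $1-e^{-y}$,

$$Z(G_S)\le C\Gamma(f)+C_1\ell(\#S+1)+16b^2y\quad\text{for all }S.$$

Integrate over $y$ and use $\Gamma(f)\ge\log2$. □

**PROOF OF THEOREM 3.** Take $\kappa_0=4C_1$ and put $g=\hat\mu_{\hat k}-f$. The definition of $\hat k$ gives

$$|\hat\mu_{\hat k}-\mu|^2\le|f-\mu|^2+2\langle\varepsilon,g\rangle+\kappa\ell(k)-\kappa\ell(\hat k).$$

Using $g/4$ in the definition of $Z_{\hat k}$, we get

$$2\langle\varepsilon,g\rangle\le4Z_{\hat k}+\tfrac14|g|^2\le4Z_{\hat k}+\tfrac12|\hat\mu_{\hat k}-\mu|^2+\tfrac12|f-\mu|^2.$$

Rearrange and apply Lemma 4. □

Under (3.3), a union bound over $S$ is too costly. We use instead the fact that the cuts affect only $O(k)$ blocks of each level. Write $\mathscr B_N=\mathscr B_N(\{1,\dots,n\})$, and let $\bar N$ be the power of two in $[3n,6n)$. By (5.1), the blocks of level $\bar N$ are singletons, and those of level $N\le\bar N$ have at most $9n/N$ elements.

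Let $U(t,N)$ be the sum of the $4k$ largest of the variables $X_B(t)$, $B\in\mathscr B_N$, or of all of them if there are fewer. Put $\nu=n/k$.

**LEMMA 5.** *Assume (3.3), and let $k\ge1$, $\gamma>1$ and $N^*\le\bar N$. With $C$ depending also on $\gamma$,*

$$\sum_{N\le N^*}EU(t,N)\le Ck\Big\{\big(N^*t^{p-2}/k\big)^{1/(p-1)}+(\nu t^2)^{1/(\gamma+1)}\Big\}.$$

**PROOF.** We use the following inequality of Fuk and Nagaev (1971); see also Petrov (1995), Chapter 2. If the $\varepsilon_i$, $i\in A$, are independent and centered, with variances summing to at most $b$, then for $u,y>0$,

$$P\Big(\Big|\sum_{i\in A}\varepsilon_i\Big|\ge u\Big)\le\sum_{i\in A}P(|\varepsilon_i|\ge y)+2\Big(\frac{eb}{uy}\Big)^{u/y}.$$

Take $y=u/\gamma$. Etemadi's inequality for partial sums, $P(\max_l|S_l|\ge3u)\le3\max_lP(|S_l|\ge u)$, then gives

$$P(R(A)>u)\le C\{\#A\,u^{-p}+(\#A/u^2)^\gamma\}.$$

Let $\lambda>0$ and $j_0=\lambda/t^2$. If $X_B(t)>\lambda$, then $R(A(B,j))>c(\lambda/t)(1+j/j_0)$ for some $j<2\#B$. Hence

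$$\begin{aligned}P(X_B(t)>\lambda)&\le C\sum_{j<2\#B}\Big\{\frac{j\,(t/\lambda)^p}{(1+j/j_0)^p}+\Big(\frac{j\,t^2/\lambda^2}{(1+j/j_0)^2}\Big)^\gamma\Big\}\\&\le C\,t^{p-2}\lambda^{1-p}+C\min\Big(\frac1\lambda,\frac{\#B\,t^2}{\lambda^2}\Big)^\gamma,\end{aligned}$$

because both terms are bounded by geometric sequences on either side of $j_0$.

Next,

$$EU(t,N)\le\int_0^\infty\min\Big(4k,\sum_{B\in\mathscr B_N}P(X_B(t)>\lambda)\Big)\,d\lambda.$$

For $q>1$ we have $\int_0^\infty\min(1,(a/\lambda)^q)\,d\lambda=aq/(q-1)$. Applying this with $q=p-1$, $\gamma$ and $2\gamma$, and writing $z=N/k$, we obtain

$$EU(t,N)\le Ck\Big\{(zt^{p-2})^{1/(p-1)}+\min\Big(z^{1/\gamma},\ z^{1/(2\gamma)}(\nu t^2/z)^{1/2}\Big)\Big\}.$$

The first term increases geometrically with $N$. In the minimum, one entry increases geometrically and the other decreases geometrically, and their common value at the crossing point is $(\nu t^2)^{1/(\gamma+1)}$. Summation over $N$ proves the lemma. □

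**PROOF OF (5.4) IN CASE (c).** Let $g\in G_S$ with $\#S<k$. For each $t$, cut the partition $\bigcup_{J\in\pi}\mathscr Q_t(J)$ at $S$. By (R), $g$ is $t$-regular on all resulting blocks, and at most $2k$ of them are new.

Decompose each new block into the maximal members of $\bigcup_{N\le\bar N}\mathscr B_N$ that it contains, assigning each member to the first level at which it occurs. This uses at most two blocks of each level. Indeed, the parent of such a block must straddle one of the two ends of the new block, and a straddling parent has at most one child inside it.

Put $M=\nu^{1/p}$. Lemma 2 with $t_0=M$ gives

$$Z_k\le\sum_{J\in\pi}\sum_t\sum_{B\in\mathscr Q_t(J)}X_B(t)+\sum_{t\le M}\sum_{N\le\bar N}U(t,N)+2\sum_i\varepsilon_i^2\mathbf 1(|\varepsilon_i|>M/4).$$

Since $E\varepsilon_i^2\le p/(p-2)$, Lemma 3 bounds the expectation of the first term by $C\Gamma(f)$. By Lemma 5 with $\gamma=p/2$, that of the second is at most

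$$Ck\big\{(\nu M^{p-2})^{1/(p-1)}+(\nu M^2)^{2/(p+2)}\big\}\le CkM^2.$$

By (3.3), that of the third is at most $CnM^{2-p}=CkM^2$. This completes the proof of Theorem 2. □

## 6. Proof of Theorem 4

Take $f=\mu$ and $G=\{a(h-f):h\in\mathscr H_{m,k,D},\ 0\le a\le1\}$. Put

$$d=Dk^{1-m},\qquad s=(nk^2D^2)^{1/(2m+1)}=k(\nu d^2)^{1/(2m+1)}.$$

By Lemma 1 it suffices to show that $EZ(G)\le C\{s+\log(1+n)\}$. We use the construction of Section 5 with $J=\{1,\dots,n\}$ and $v=2kD$. By Lemma 3, the blocks of the partitions $\mathscr Q_t(J)$ contribute no more than this bound.

First let $m\ge2$. For $g\in G$, the oscillation of $g^{(m-1)}$ is at most $2D$. By the argument following (5.2), $g$ is $t$-regular on every block of level $N$ as soon as $4D(3/N)^{m-1}\le\delta t$. Let $N^*(t)$ be the minimum of $\bar N$ and the first such $N$.

Choose $S$ with $\#S<k$ and $g\in G_S$. Start from $\mathscr Q_t(J)$. Whenever a block of level less than $N^*(t)$ is divided by $S$, replace it by its children, and repeat. The vector $g$ is $t$-regular on every block of the final partition. Apart from members of $\mathscr Q_t(J)$, this partition has at most $2k$ blocks of each level $N$ with $N(t)<N\le N^*(t)$.

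Such additional blocks occur only if $N(t)<N^*(t)$. In that case

$$c(kD/t)^{1/m}\le N(t)<N^*(t)\le Ck\,z(t),\qquad z(t)=\min\{\nu,(d/t)^{1/(m-1)}\},$$

which forces $t\le Cd$. Lemmas 2, 3 and 5, with $t_0=\infty$ and $\gamma=2m$, now give

$$EZ(G)\le C\{s+\log(1+n)\}+Ck\sum_{t\le Cd}\Big\{\big(z(t)t^{p-2}\big)^{1/(p-1)}+(\nu t^2)^{1/(2m+1)}\Big\}.\tag{6.1}$$

For $m=1$, write $g=\bar g+g^0$, where $\bar g$ is the mean of the coordinates. Then $g^0\in G$, $\max_i|g_i^0|\le2D$ and

$$2\langle\varepsilon,g\rangle-|g|^2\le n^{-1}\Big(\sum_i\varepsilon_i\Big)^2+2\langle\varepsilon,g^0\rangle-|g^0|^2.$$

Apply the same construction to $g^0$, with $N^*(t)=\bar N$ and $t_0=2D$. The last sum in Lemma 2 may be omitted, so (6.1) holds with $z(t)=\nu$.

It remains to evaluate the sum in (6.1). Its second terms contribute at most $Cs$. The first terms increase geometrically up to $t_1=d\nu^{1-m}$. For $m\ge2$ they decrease geometrically beyond $t_1$, because $p-2=2/(2m-1)<1/(m-1)$. For $m=1$ the sum ends at $Ct_1$. Since $p-1=(2m+1)/(2m-1)$, their contribution is at most

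$$Ck(\nu t_1^{p-2})^{1/(p-1)}=Ck(\nu d^2)^{1/(2m+1)}=Cs.\qquad□$$

## 7. Proof of Theorem 5

In this section constants may also depend on $k$ and on the error law. The class $\mathscr H_{m,k}$ is invariant under scalar multiplication, and $\mu=0$. Optimizing over multiples therefore gives

$$|\hat\mu_k|=\sup\{|\langle\varepsilon,h\rangle|/|h|:\ h\in\mathscr H_{m,k},\ |h|>0\}.\tag{7.1}$$

The $(m-1)$st derivative of a B-spline of degree $m-1$ has $m+1$ jumps, and hence $m+2$ constant pieces. Any two adjacent constant pieces form a monotone piece. So the B-spline belongs to $\mathscr H_{m,k}$ if $k\ge1+m/2$. If the design has no ties, narrow B-splines show that the class then contains every coordinate vector.

**PROOF OF (a).** In both cases of the statement there are $h^1,\dots,h^n\in\mathscr H_{m,k}$ with

$$h^i_i=1,\qquad h^i_l=0\ \ (l>i),\qquad\sum_{l<i}|h_l^i|\le C.$$

If $k\ge1+m/2$, take the coordinate vectors. Otherwise $m\ge3$ and $x_i=2^{i-n}$, and we take

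$$h^i(x)=2^{m-1}\psi(x/x_i),\qquad\psi(u)=(1-u/2)_+^{m-1}-(1-u)_+^{m-1}.$$

On $[0,\infty)$ the function $\psi^{(m-1)}$ has three constant pieces, so $h^i\in\mathscr H_{m,2}$. The stated properties follow from $\psi(1)=2^{1-m}$, from $\psi(u)=0$ for $u\ge2$, and from $0\le\psi(u)\le mu$ on $[0,1]$.

Put $F(y)=P(|\varepsilon_1|>y)$. Let $y\to\infty$ along a sequence with $y^{4m+2}F(y)\to\infty$, and take $n=\lceil1/F(y)\rceil$. The variable $W_i=\sum_{l<i}h_l^i\varepsilon_l$ is independent of $\varepsilon_i$, and $E|W_i|\le C$. Hence the probability that $|\varepsilon_i|>y$ and $|W_i|\le y/2$ for some $i$ is at least

$$1-(1-F(y))^n-CnF(y)/y\ge1-e^{-1}-o(1).$$

On this event, (7.1) gives

$$n^{m/(2m+1)}\|\hat\mu_k\|_n=n^{-1/(4m+2)}|\hat\mu_k|\ge c\,y\,n^{-1/(4m+2)}\to\infty.\qquad□$$

**PROOF OF (b).** Let $\hat\mu$ be the estimator over $\mathscr H_{m,k,D}$. Take a B-spline with equally spaced knots that has value $H$ at $x_i$ and vanishes outside $(x_i-1/n,x_i+1/n)$. Its $(m-1)$st derivative has oscillation at most $CHn^{m-1}$. So for $H=c_1n^{1/p}$, with $c_1\le1$ small enough, the class contains $\pm H$ times every coordinate vector.

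With probability at least $1-e^{-1}$ we have $\max_i|\varepsilon_i|>n^{1/p}$. On this event, by (7.1) and the definition of $\hat\mu$,

$$2|\hat\mu_k|\,|\hat\mu|\ge2\langle\varepsilon,\hat\mu\rangle-|\hat\mu|^2\ge2Hn^{1/p}-H^2\ge c_1n^{2/p}.$$

Theorem 2(c) gives $E|\hat\mu_k|^2\le Cn^{2/p}$. By Markov's inequality, $|\hat\mu|^2\ge cn^{2/p}$ with probability at least $1/2$.

On the other hand, (1.2) asserts that $|\hat\mu|^2=O_P(n^{(2m-1+2/p)/(2m+1)})$. This exponent is smaller than $2/p$ precisely when $p<4m/(2m-1)$. □

Finally we verify the last claim of Remark D. Let $m+1\le k\le n$ and $q=\lfloor k/(m+1)\rfloor$, and suppose that the design has no ties. Sums of narrow B-splines show that $\mathscr H_{m,k}$ contains all vectors with at most $q$ nonzero coordinates. By (7.1), $|\hat\mu_k|^2$ is at least the sum of the $q$ largest $\varepsilon_i^2$. Take the maximum in each of $q$ disjoint groups of $\lfloor n/q\rfloor$ errors. Up to constants depending only on $m$ and $p$, the expected sum is at least $\ell(k)$ for Gaussian errors, and at least $k(n/k)^{2/p}$ for symmetric Pareto errors of index $p$.
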